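\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{Sample Complexity of Detection with\\ Distribution Function Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution function constraint states that a cumulative distribution function lies between two given curves. We determine how many i.i.d.\ observations are needed to test such a constraint, with error probabilities $1/3$, against all distributions at total variation distance at least $\rho$ from it. The curves are continuous, the gap between them stays in $[\delta,\kappa\delta]$, and $\delta,\rho$ are below a constant depending on $\kappa$. The distributions themselves are arbitrary. When $\rho\le(\log\log(1/\delta)/\log(1/\delta))^2$, the answer is
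\[
\frac{(\log\log(1/\delta))^4}{\delta\rho^2\log^3(1/\delta)}
\]
up to factors depending only on $\kappa$. For fixed $\rho$ it is $\delta^{-1+\Theta(\sqrt\rho/\log(1/\rho))}$, so detection is possible with polynomially fewer than $1/\delta$ observations. One formula covers both cases and the range between them. The test adds up Chebyshev statistics over intervals selected by a pilot sample. The converse hides a violation of the constraint at a random location, using Poisson laws with complex intensities. We also show that, for a small Kolmogorov ball of radius $\delta$ around a continuous distribution, the empirical likelihood ratio test of Liu and Tewfik fails with every threshold when $C/\delta\le n\le c/(\delta\rho^2)$.
\end{abstract}

\section{Introduction}
This paper asks how long a detector must listen when the noise distribution is known only to lie in a band. Liu and Tewfik \cite{LT} described noise uncertainty by a lower and an upper bound on the cumulative distribution function (CDF). They proposed the empirical likelihood ratio test with distribution function constraints (ELRDF), studied its error exponents, and compared it with robust goodness-of-fit tests on measured noise. The ranking of the tests in their experiments changed with the alternative.

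Error exponents describe a fixed band as the sample size tends to infinity. They do not say how many observations are needed before any test becomes reliable, or how this number depends on the band. We study the guarantee that a designer with no model of the signal would ask for: detect every distribution in which at least a fraction $\rho$ of the mass must be moved to satisfy the constraint. For a single continuous null distribution, no finite sample gives this guarantee. For a band of width $\delta$, a plug-in argument gives it with $O(1/(\delta\rho^2))$ observations. The optimal number turns out to be of smaller order.

\subsection{Our contribution}
We consider bands with continuous boundaries and width between $\delta$ and $\kappa\delta$, with $\delta$ and $\rho$ sufficiently small in terms of $\kappa$. Logarithms are natural. Put
\begin{equation}\label{eq:L}
\Lambda=\log\frac1\delta,\qquad
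L=\min\Big\{\Lambda,\ \frac{\log(1/\rho)}{\sqrt\rho}\Big\}.
\end{equation}
Theorem~\ref{thm:main} shows that the minimax sample size for every such band is
\[
\frac{\log^4L}{\delta\rho^2L^3}\,\delta^{\Theta(1/L)},
\]
up to constants in the prefactor and in the exponent that depend only on $\kappa$.

The first part of the work is a test attaining this rate. It never estimates the distance to the band. It uses a polynomial that is bounded where a constraint holds and grows very quickly where the constraint fails.

The second part is a matching lower bound for all tests. The factor $\log^4L$ enters the upper bound because the test searches over the possible locations of a violation. We show that this cost cannot be avoided.

The third part concerns the ELRDF. For small Kolmogorov balls around a continuous distribution, it fails at all sample sizes from $C/\delta$ to $c/(\delta\rho^2)$, whatever its threshold (Theorem~\ref{thm:elr}).

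\subsection{Related work}
The exponent criterion of \cite{LT} goes back to Hoeffding \cite{Hoe} and to Zeitouni and Gutman \cite{ZG}. Yang and Chen \cite{YC} proved exponent optimality of the empirical likelihood test for L\'evy balls. Robust tests based on the Kolmogorov distance are studied in \cite{UMV,BIM}. These works do not determine the sample size needed under total variation separation.

In distribution testing, a simple null can be tested against discrepancies of size $\rho$ on unions of $k$ intervals with $O(\sqrt k/\rho^2)$ observations \cite{DKN}. Estimating a total variation distance on $k$ symbols takes order $k/\log k$ observations at fixed accuracy \cite{VV,JHW}, and total variation balls are treated as null hypotheses in \cite{CJKL}. A band is closer to a family of one-sided constraints. In Gaussian models, testing such constraints is known to be as hard as estimation up to logarithmic factors \cite{JN,BCG}.

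Several of our tools come from this literature. Unbiased estimates of Chebyshev polynomials under Poisson sampling appear in \cite{WY}. Their growth outside the approximation interval is exploited in \cite{CDRV,FH}. The closest precedent for our test statistic is the work of Carpentier, Delattre, Roquain and Verzelen \cite{CDRV} on one-sided Gaussian contamination, where the power $3/2$ of a logarithm arises for the same reason as here. Lower bounds through two nearly indistinguishable priors follow \cite{LNS}. Reaching a complex point along an ellipse inscribed in a real convex set is a device from pluripotential theory \cite{BLM}. To our knowledge, the rate above and the construction that proves it necessary are new.

Section~\ref{sec:2} gives the problem, the test and the main theorem. Section~\ref{sec:3} treats the ELRDF, Section~\ref{sec:4} gives examples, and Section~\ref{sec:5} concludes. The proofs are in the appendices.

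\section{Minimax Detection under Distribution Function Constraints}\label{sec:2}
\subsection{Problem formulation}
We use one symbol for a distribution on $\mathbb R$ and its CDF. The observations $X_1,\dots,X_n$ are i.i.d.\ with law $F$, and $F_e$ is their empirical CDF. Let $F_l,F_u:\mathbb R\to[0,1]$ be continuous and nondecreasing, with
\begin{equation}\label{eq:band}
F_l(-\infty)=0,\qquad F_u(+\infty)=1,\qquad
\delta\le F_u(x)-F_l(x)\le\kappa\delta\quad\text{for all }x.
\end{equation}
The band is the set $\cF$ of CDFs $G$ with $F_l\le G\le F_u$. With
$d(F,\cF)=\inf_{G\in\cF}\sup_S|F(S)-G(S)|$, the hypotheses are
\begin{equation}\label{eq:problem}
\mathcal H_0:\ F\in\cF,\qquad\qquad \mathcal H_1:\ d(F,\cF)\ge\rho .
\end{equation}
Let $n^*(\cF,\rho)$ be the least $n$ for which some possibly randomized test has worst-case probabilities of false alarm and miss both at most $1/3$.

For a closed interval $I=[a,b]\subseteq[-\infty,\infty]$, call $[F_l(a),F_u(b)]$ its \emph{shadow}. Define its \emph{capacity} and its \emph{excess} by
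\[
u(I)=F_u(b)-F_l(a)\ge\delta,\qquad \Delta(I)=F(I)-u(I).
\]
Every $G\in\cF$ satisfies $G(I)\le u(I)$. These inequalities determine the distance to the band.

\begin{lemma}\label{lem:dual}
Assume \eqref{eq:band}. For disjoint compact intervals $I_j$, we have $\sum_j\Delta(I_j)\le d(F,\cF)$. The supremum of this sum over families with pairwise disjoint shadows equals $d(F,\cF)$.
\end{lemma}

The proof is in Appendix~\ref{app:dual}. A family with disjoint shadows has at most $1/\delta$ members. The Vapnik--Chervonenkis bound for unions of intervals \cite{DL} therefore shows that $d(F_e,\cF)$ estimates $d(F,\cF)$ with mean error $O(1/\sqrt{n\delta})$. This is the plug-in bound $n^*=O(1/(\delta\rho^2))$.

\subsection{Solution}\label{sec:test}
Let $c_0=1/500$, and let $D_1$ be the least integer $D\ge3$ with $2500(\log D/D)^2\le\rho$. Set
\begin{equation}\label{eq:param}
D=\min\{D_1,\lfloor c_0\Lambda\rfloor\},\qquad
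p=\Big\lceil\frac{2500\log^2D}{\rho D^2}\Big\rceil,\qquad
s=\frac{c_0\Lambda}{D},\qquad
n=\frac{p^2\Lambda e^{-s}}{\delta}.
\end{equation}
Put $w=D^{-6}$ and $\ell=D^5$. Draw two independent samples, each of Poisson size with mean $n$. Write $N'$ and $N$ for their counting measures.

\emph{Step 1 (selection).} Divide $[-\infty,\infty]$ into consecutive closed cells on each of which $F_l+F_u$ increases by $w\delta$. The last cell may have a smaller increase. In each cell, mark the two ends, the leftmost maximizer of $N'((-\infty,x])/n-F_u(x)$, and the leftmost minimizer of $N'((-\infty,x))/n-F_l(x)$. A \emph{candidate} is a closed interval with marked ends. It is \emph{short} if $u(I)\le2\ell\delta$.

\emph{Step 2 (large violations).} Declare $\mathcal H_1$ if some candidate satisfies
\[
\sqrt{N(I)}>\sqrt{nu(I)}+2\sqrt\Lambda .
\]

\emph{Step 3 (small violations).} Otherwise, let $T_D$ be the Chebyshev polynomial of degree $D$, and write $1+T_D(y)=\sum_{j=0}^Da_jy^j$. With $(N)_r=N(N-1)\cdots(N-r+1)$, define
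\[
\psi_I=\sum_{j=0}^Da_j\frac{(N(I))_{jp}}{(nu(I))^{jp}},
\]
and decide by
\begin{equation}\label{eq:test}
S=\sum_{I\text{ short}}\psi_I\ \overset{\mathcal H_1}{\underset{\mathcal H_0}{\gtrless}}\ \frac{D^{18}}{\delta}.
\end{equation}

Given the first sample, the Poisson factorial moments yield
\begin{equation}\label{eq:mean}
\E\psi_I=1+T_D\big((F(I)/u(I))^p\big).
\end{equation}
This is always nonnegative, and it is at most $2$ if $I$ obeys its constraint. A relative excess of order $\rho$ makes it a large power of $D$. A small fraction of violated candidates thus outweighs all the others.

\subsection{Minimax optimality}
\begin{theorem}\label{thm:main}
For every $\kappa\ge1$ there are constants $c,C>0$ such that the following holds. For all $0<\delta,\rho\le c$ and every band with continuous boundaries satisfying \eqref{eq:band},
\begin{equation}\label{eq:main}
c\,\frac{\log^4L}{\delta\rho^2L^3}\,\delta^{C/L}
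\ \le\ n^*(\cF,\rho)\ \le\
C\,\frac{\log^4L}{\delta\rho^2L^3}\,\delta^{c/L},
\end{equation}
where $L$ is given by \eqref{eq:L}. The test of Section~\ref{sec:test} attains the upper bound.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}. If $\rho\le(\log\Lambda/\Lambda)^2$, then $L=\Lambda$ and $\delta^{1/L}=1/e$. The bounds then agree up to a constant factor:
\begin{equation}\label{eq:dense}
n^*(\cF,\rho)\asymp\frac{(\log\log(1/\delta))^4}{\delta\rho^2\log^3(1/\delta)} .
\end{equation}
For larger $\rho$, we have $L\asymp\rho^{-1/2}\log(1/\rho)$, and the theorem reads
\begin{equation}\label{eq:sparse}
n^*(\cF,\rho)\asymp\frac{\log(1/\rho)}{\sqrt\rho}\;
\delta^{-1+\Theta(\sqrt\rho/\log(1/\rho))}.
\end{equation}
For fixed $\rho$ and $\delta\to0$, a single jump of $F_e$ at this sample size is much larger than the width of the band. The information comes from rare clusters of observations in short intervals.

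The idea of the converse is as follows. We build order $1/\delta$ blocks. In each, the CDF jumps from the lower boundary to the upper one and then follows it for $m$ small steps. The alternative crosses the boundary at one randomly chosen step. Cauchy's formula expresses the effect of this crossing through complex perturbations of all $m$ steps, with total weight only $O(m^{-1/2})$. Each complex perturbation can be extrapolated from real CDFs inside the band. The factor $m^{-1/2}$ pays for a longer extrapolation than a fixed crossing point would allow, and this produces the logarithm of $L$.

\section{The Empirical Likelihood Ratio Test}\label{sec:3}
List the observations as $X_{(1)}\le\dots\le X_{(n)}$, repeating ties. The ELRDF of \cite{LT} declares $\mathcal H_1$ for large values of
\[
E_n=\inf\Big\{-\sum_{i=1}^n\log(nw_i):\ w_i>0,\ \sum_{i=1}^nw_i=1,\
F_l(X_{(i)})\le\sum_{j\le i}w_j\le F_u(X_{(i)})\ \text{ for }i<n\Big\}.
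\]

\begin{theorem}\label{thm:elr}
There are absolute constants $c,C>0$ with the following property. Let $F_0$ be a continuous CDF, let $\delta\le c$, and let $\cF=\{G:\sup_x|G(x)-F_0(x)|\le\delta\}$. If
\[
C/\delta\le n\le c/(\delta\rho^2),
\]
then for every threshold on $E_n$, one of the two worst-case error probabilities in \eqref{eq:problem} is at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:elr}. A null distribution that touches the boundaries often makes $E_n$ of order $1/\delta$ through sampling noise alone. The optimal test avoids this bias. As $\delta,\rho\to0$, the ELRDF thus still fails at sample sizes that exceed $n^*$ by an unbounded factor. For small fixed $\rho$, this factor is a power of $1/\delta$.

\section{Examples}\label{sec:4}
Let $F_0$ be a continuous nominal noise CDF.

\begin{example}[Kolmogorov and L\'evy balls]
The Kolmogorov ball has $F_l=\max(F_0-\delta,0)$ and $F_u=\min(F_0+\delta,1)$, so \eqref{eq:band} holds with $\kappa=2$. The L\'evy ball of \cite{YC} has boundaries $F_0(x-\delta)-\delta$ and $F_0(x+\delta)+\delta$, truncated to $[0,1]$. If $F_0$ has a density bounded by $B$, then \eqref{eq:band} holds with $\kappa=2+2B$. Theorem~\ref{thm:main} covers both balls.
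\end{example}

\begin{example}[Contamination and the degenerate constraint]
Huber's class $\{(1-\delta)F_0+\delta H\}$, with $H$ arbitrary \cite{Hub}, lies in the band with $F_l=(1-\delta)F_0$ and $F_u=F_l+\delta$. Theorem~\ref{thm:main} applies to this band with $\kappa=1$. For Huber's class itself, no finite sample suffices. To see this, draw $M$ points from $F_0$ and let $F$ be uniform on them. Then $F$ is at distance $1-\delta$ from the class. Averaged over the points, an $n$-sample from $F$ is within $n^2/M$ in total variation of an $n$-sample from $F_0$. The same argument applies to the degenerate constraint $\cF=\{F_0\}$.
\end{example}

\section{Conclusion}\label{sec:5}
For narrow bands with continuous boundaries and comparable widths, and for small separations, Theorem~\ref{thm:main} gives the number of observations needed to test a distribution function constraint. It is exact up to a constant factor in the range \eqref{eq:dense}. In the range \eqref{eq:sparse}, the constant in the exponent remains undetermined. We have not optimized the numerical constants, and the test is not tuned for short records. Bands whose width varies over many scales are not covered.

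\appendices
\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
For disjoint $I_j$ and $G\in\cF$, we have $F(\bigcup I_j)-G(\bigcup I_j)\ge\sum\Delta(I_j)$. This proves the first claim. Intervals with disjoint shadows are disjoint, so the supremum in the second claim is at most $d(F,\cF)$.

For the reverse inequality we use Strassen's theorem \cite{Str}, \cite[Thm.~1.27]{Vil}. For probability measures $\mu,\nu$ on Polish spaces and a closed relation $R$, it gives a coupling that falls outside $R$ with probability $\sup_S\{\mu(S)-\nu(R(S))\}$. Here $S$ ranges over compact sets and $R(S)$ is the set of points related to some point of $S$. Apply it to $X\sim F$, a uniform variable $U$ on $[0,1]$, and $R=\{(x,v):F_l(x)\le v\le F_u(x)\}$.

Fix $G_0\in\cF$, for example the pointwise median of $F_l$, $F_u$ and any CDF. Let $Y=X$ if $(X,U)\in R$, and $Y=G_0^{-1}(U)$ otherwise. Then $F_l(Y)\le U\le F_u(Y)$ almost surely. Thus $Y\le x$ implies $U\le F_u(x)$, and $Y>x$ implies $U\ge F_l(x)$. The law of $Y$ is therefore in $\cF$, and
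\[
d(F,\cF)\le\sup_S\{F(S)-|R(S)|\}.
\]
For compact $S$, the set $R(S)$ is compact and its components have length at least $\delta$. Each component is the shadow of the interval $I_j$ spanned by the points of $S$ related to it. These intervals cover $S$, so $F(S)-|R(S)|\le\sum\Delta(I_j)$. \hfill$\Box$

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}
In this appendix and the next, implicit constants depend only on $\kappa$. The notation $o(1)$ refers to $\delta,\rho\to0$, uniformly over the band and $F$.

Since $D_1\asymp\rho^{-1/2}\log(1/\rho)$, we have $D\asymp L\to\infty$. We always have $p\rho\ge D^{-2}$. There are two cases:
\begin{itemize}
\item the \emph{sparse} case $D=D_1$, in which $p=1$;
\item the \emph{dense} case $D<D_1$, in which $s\le2$ and $n\delta\ge p^2$.
\end{itemize}
As $D\le D_1$, we have $p=O(\log^2D/(\rho D^2))$. Also $\Lambda e^{-s}=(D/c_0)se^{-s}\le(D/c_0)e^{-s/2}$. Hence $n$ in \eqref{eq:param} is bounded by the right side of \eqref{eq:main}. The two samples together exceed $20n$ observations with probability at most $0.1$. It therefore suffices to show that both errors of the Poisson test are $o(1)$.

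Along an interval $I$, the function $F_l+F_u$ increases by at most $2u(I)$. There are $O(D^6/\delta)$ cells, and a short candidate meets $O(D^{11})$ of them. So there are $O(D^{17}/\delta)$ short candidates, and each meets $O(D^{22})$ others. The total number of candidates is at most $\delta^{-3}$.

\subsection{Variance and false alarm}
Condition on $N'$. Call $F$ \emph{tame} if every candidate satisfies
\[
\sqrt{nF(I)}\le\sqrt{nu(I)}+3\sqrt\Lambda .
\]
Every $F\in\cF$ is tame. If $F$ is not tame, Chebyshev's inequality for one offending candidate shows that Step 2 rejects with probability at least $1-1/\Lambda$.

Suppose $F$ is tame. Since $\Lambda/(nu)=e^s\delta/(p^2u)$ and $u\ge\delta$, every candidate satisfies
\begin{equation}\label{eq:tame}
\frac{F(I)}{u(I)}\le1+\frac{15e^s}{p}\sqrt{\frac{\delta}{u(I)}} .
\end{equation}
A Poisson variable $N$ with mean $\theta$ has
\[
\E(N)_r^2=\sum_{i=0}^r\binom ri^2i!\,\theta^{2r-i}\le(\theta+r)^{2r}.
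\]
For $r\le Dp$ we have $r/(nu(I))\le e^s/p$. Hence
\[
\E\Big[\frac{(N(I))_r}{(nu(I))^r}\Big]^2\le\Big(1+\frac{16e^s}{p}\Big)^{2Dp}.
\]
The right side is at most $(17e^s)^{2D}\le e^{8c_0\Lambda}$ in the sparse case. It is at most $e^{32e^2D}\le e^{237c_0\Lambda}$ in the dense case. Also $\sum|a_j|\le1+(1+\sqrt2)^D\le3^D$. Minkowski's inequality gives $\E\psi_I^2\le e^{240c_0\Lambda}\le\delta^{-1/2}$. Counts in disjoint intervals are independent, so
\begin{equation}\label{eq:var}
\operatorname{Var}S=O(D^{39}\delta^{-3/2})=o\big((D^{18}/\delta)^2\big).
\end{equation}

Now let $F\in\cF$. Bernstein's inequality gives $P(N>\theta+\sqrt{2\theta x}+x)\le e^{-x}$. Taking $x=4\Lambda$, each candidate triggers Step 2 with probability at most $\delta^4$. So Step 2 rejects with probability at most $\delta$. By \eqref{eq:mean}, $\E S=O(D^{17}/\delta)$. By \eqref{eq:var}, Step 3 rejects with probability $o(1)$.

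\subsection{The candidates retain the excess}
Let $d(F,\cF)\ge\rho$. Lemma~\ref{lem:dual} gives a deterministic family of intervals with disjoint shadows and total excess at least $7\rho/8$. Its total capacity is at most $1$.

In the sparse case, cut each $[a,b]$ into closed pieces at points where $F_u=F_u(b)-j\ell\delta$, for those $j\ge1$ for which this level exceeds $F_u(a)$. Each piece has capacity at most $(\ell+\kappa)\delta$. There are at most $1/(\ell\delta)$ cuts in all, and each adds at most $\kappa\delta$ to the total capacity. The total excess falls by at most $\kappa/\ell=o(\rho)$. In the dense case, make no cuts. In both cases, the values of $F_u$ at the right ends are at least $\delta$ apart, so there are at most $1/\delta$ intervals.

We next move the ends to marked points. Write
\begin{equation}\label{eq:split}
\Delta([a,b])=[F(b)-F_u(b)]+[F_l(a)-F(a-)].
\end{equation}
Replace each end by the marked point of the first cell containing it that makes the corresponding bracket largest. We claim that the decrease $\xi\ge0$ in a bracket, taken as zero if the bracket increases, satisfies
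\begin{equation}\label{eq:loss}
\E\xi\le\min\Big\{w\delta,\ \frac{4\sqrt{nw\delta+1}}{n}\Big\}.
\end{equation}
By symmetry, it is enough to treat $b$. The right end of the cell gives $\xi\le w\delta$. For the second bound, let $\hat b$ be the marked maximizer, and put $Z(x)=N'((-\infty,x])-nF(x)$. If $\xi>0$, the definition of $\hat b$ gives $n\xi\le Z(\hat b)-Z(b)$. In that event:
\begin{itemize}
\item if $\hat b>b$, then $F(\hat b)-F(b)<F_u(\hat b)-F_u(b)\le w\delta$;
\item if $\hat b<b$, then $N'((\hat b,b])\le n(F_u(b)-F_u(\hat b))\le nw\delta$.
\end{itemize}
In the time scale $nF(x)$, the increments of $Z$ on either side of $b$ embed in a compensated Poisson process of rate one. Stop the right process at time $nw\delta$, and the left one at its $(\lfloor nw\delta\rfloor+1)$th arrival. Each stopping time has mean at most $nw\delta+1$. By Doob's $L^2$ inequality, each stopped process has mean absolute maximum at most $2\sqrt{nw\delta+1}$. This proves \eqref{eq:loss}.

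There are at most $2/\delta$ ends. In the sparse case their total loss is at most $2w=o(\rho)$. In the dense case, the right side of \eqref{eq:loss} is at most $6\sqrt{w\delta/n}$. The mean total loss is then at most
\[
12\sqrt{w/(n\delta)}\le12D^{-3}/p\le12\rho/D .
\]
So the total loss is at most $\rho/8$ with probability $1-o(1)$.

If the two new ends of an interval are in reverse order, they lie in one cell. The expression \eqref{eq:split} is then at most $w\delta-\delta<0$, and we discard the interval. The value of each boundary at each end changes by at most $w\delta$. With probability $1-o(1)$, we thus obtain \emph{distinct} candidates with
\begin{equation}\label{eq:family}
\sum\Delta(I)\ge5\rho/8,\qquad\sum u(I)\le2 .
\end{equation}
In the sparse case they are all short.

\subsection{Probability of miss}
Condition on a first sample for which \eqref{eq:family} holds. We may assume that $F$ is tame. In the dense case, \eqref{eq:tame} shows that a candidate that is not short has
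\[
\Delta(I)/u(I)\le15e^2/(p\sqrt\ell)=O(\rho D^{-1/2}).
\]
So in both cases the short members of the family have total excess at least $\rho/2$. Put $\gamma=\rho/8$. The members with $\Delta(I)<\gamma u(I)$ contribute at most $\rho/4$. The remaining short members have total excess at least $\rho/4$.

We have $T_D(1+x)\ge\frac12(1+\sqrt{2x})^D$ for $x\ge0$, and $\sqrt{2p\gamma}\ge25\log D/D$. Hence $T_D((1+\gamma)^p)\ge D^{24}+1$ for large $D$. The function $x\mapsto T_D((1+x)^p)$ is convex on $[0,\infty)$ and equals $1$ at zero. By \eqref{eq:mean}, each remaining member satisfies
\[
\E\psi_I\ge D^{24}\frac{\Delta(I)}{\gamma u(I)}\ge\frac{4D^{19}}{\rho\delta}\,\Delta(I).
\]
All other terms of $S$ have nonnegative mean. Thus $\E S\ge D^{19}/\delta$. By \eqref{eq:var}, the test \eqref{eq:test} declares $\mathcal H_1$ with probability $1-o(1)$. \hfill$\Box$

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}
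We choose new parameters. For a small constant $c_1=c_1(\kappa)$, put
\[
D=\lfloor c_1L\rfloor,\qquad t=\frac{\log D}{4D},\qquad m=\lfloor1/t\rfloor,\qquad
\epsilon=8(\kappa+1)\rho,\qquad A=\frac{8\epsilon}{t^2}.
\]
By \eqref{eq:L}, $L/\log L\le2\rho^{-1/2}$. So $D/\log D\le4c_1\rho^{-1/2}$ for large $L$, and we can fix $c_1$ so that $A\le1/8$. Then $\epsilon\le t^2/64\le1/(2m)$. Set
\begin{equation}\label{eq:lambda}
y=2+\frac{2\Lambda}{D},\qquad
\lambda=\frac{De^{-2y}}{25A^2}\asymp\frac{\log^4L}{\rho^2L^3}\,\delta^{4/D},\qquad
n=\frac\lambda\delta .
\end{equation}
We show that, with a sample of Poisson size with mean $n$, the two worst-case errors of any test sum to at least $1-o(1)$. Since $n\to\infty$, this sample has at least $n/2$ points with probability $1-o(1)$. It follows that $n^*>n/2$, which is the required bound.

\subsection{Blocks}
A block starts at a point $x_1$ at which $F(x_1-)=F_l(x_1)$. Choose $x_1<\dots<x_{m+1}$ so that $F_u$ increases by $\delta/(2m)$ from $x_j$ to $x_{j+1}$ for $j<m$, and by $\delta/2$ from $x_m$ to $x_{m+1}$. For $h\in\mathbb R^m$, put $h_0=h_{m+1}=0$. Let $F$ be constant between these points, with
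\[
F(x_j)=F_u(x_j)+\delta h_j,\qquad 1\le j\le m+1 .
\]
The atom at $x_j$ has mass $\delta(b_j+h_j-h_{j-1})$, where $b_1\in[1,\kappa]$, $b_j=1/(2m)$ for $2\le j\le m$, and $b_{m+1}=1/2$. After $x_{m+1}$, keep $F$ constant until $F_l$ reaches it, and start the next block there.

Start the first block at a point where $F_l=1/4$. Each block has mass at most $(\kappa+1)\delta$, independently of $h$. So $K=\lfloor1/(2(\kappa+1)\delta)\rfloor$ blocks fit below level $3/4$. All the required points exist by continuity, once $\kappa\delta<1/4$. Let $F=F_l$ before the first block and $F=F_u$ after the last. Define
\[
\mathcal N=\{h\in[-1/2,0]^m:\ |h_j-h_{j-1}|\le1/(2m)\text{ for }2\le j\le m\}.
\]
The masses are nonnegative for $h\in\mathcal N$. They are also nonnegative for each \emph{spike} $h=\epsilon e_j$, where $e_j$ is a coordinate vector.

If every block has $h\in\mathcal N$, then $F\in\cF$. Indeed, $F(x_j)\le F_u(x_j)$, and $F(x_j)\ge F_u(x_{j+1})-\delta\ge F_l(x_{j+1})$ for $j\le m$. A block with $h=\epsilon e_j$ has $\Delta([x_1,x_j])=\delta\epsilon$. If at least $K/2$ blocks have spikes, Lemma~\ref{lem:dual} gives
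\begin{equation}\label{eq:far}
d(F,\cF)\ge K\delta\epsilon/2\ge\rho .
\end{equation}

The counts in one block have the law
\[
P_h=\bigotimes_{j=1}^{m+1}\operatorname{Poisson}\big(\lambda(b_j+h_j-h_{j-1})\big).
\]
Each of its point probabilities is an entire function of $h$. This defines a complex measure $P_h$ for $h\in\mathbb C^m$. If $N$ is Poisson with mean $\theta>0$ and $v\in\mathbb C$, then $\E|e^{-v}(1+v/\theta)^N|^2=e^{|v|^2/\theta}$. The Cauchy--Schwarz inequality under $P_0$ therefore gives
\begin{equation}\label{eq:norm}
\|P_h\|_1\le\exp\Big(\frac\lambda2\sum_{j=1}^{m+1}\frac{|h_j-h_{j-1}|^2}{b_j}\Big).
\end{equation}

\subsection{Hiding a spike}
\begin{lemma}\label{lem:hide}
For sufficiently large $D$, there is a real signed measure $\sigma$ on $\mathcal N$ with $\sigma(\mathcal N)=0$ and $|\sigma|(\mathcal N)\le1$ such that
\[
\Big\|\frac1m\sum_{j=1}^mP_{\epsilon e_j}-P_0-\int P_h\,\sigma(dh)\Big\|_1\le2\delta^2 .
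\]
\end{lemma}

\begin{IEEEproof}
Identities between measures below are read one point probability at a time.

\emph{Averaging over a torus.} Let $\omega_1,\dots,\omega_m$ be independent and uniform on the unit circle. Put
\[
W=\frac1m\sum_{j=1}^m\sum_{k\ge1}(2\omega_j)^{-k}.
\]
Then $\E W=0$ and $\E|W|^2=1/(3m)$. For an entire function $f$ on $\mathbb C^m$, its power series shows that
$\E[f(2\epsilon\omega)\sum_{k\ge1}(2\omega_j)^{-k}]=f(\epsilon e_j)-f(0)$. Hence
\begin{equation}\label{eq:torus}
\frac1m\sum_{j=1}^mP_{\epsilon e_j}-P_0=\E[W P_{2\epsilon\omega}].
\end{equation}

\emph{An ellipse through a complex point.} Fix $z=2\epsilon\omega$, so that $|z_j|=At^2/4$. For $\phi\in\mathbb C$, define
\[
h_j(\phi)=A(\cos\phi-\cosh t)+\operatorname{Re}z_j+\operatorname{Im}z_j\,\frac{\sin\phi}{\sinh t},
\qquad1\le j\le m .
\]
Then $h(\ii t)=z$. For real $\phi$,
\[
h_j(\phi)\le\sqrt{A^2+|z_j|^2/t^2}-A\cosh t+|z_j|
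\le At^2\Big(\frac1{32}-\frac12+\frac14\Big)<0 .
\]
For all complex $\phi$, since $t\le1$,
\begin{equation}\label{eq:ellipse}
|h_j(\phi)|\le4Ae^{|\operatorname{Im}\phi|},\qquad
|h_j(\phi)-h_{j-1}(\phi)|\le Ate^{|\operatorname{Im}\phi|},
\end{equation}
where the second bound is for $2\le j\le m$. As $A\le1/8$ and $mt\le1$, it follows that $h(\phi)\in\mathcal N$ for real $\phi$.

\emph{Extrapolation.} If $|\operatorname{Im}\phi|\le y$, then \eqref{eq:ellipse} bounds the sum in \eqref{eq:norm} by
\[
(16+32+2m^2t^2)A^2e^{2y}\le50A^2e^{2y}.
\]
So $\|P_{h(\phi)}\|_1\le e^D$ by \eqref{eq:lambda}. Expand the entire periodic function $P_{h(\phi)}$ as $\sum_{k\in\mathbb Z}Q_ke^{\ii k\phi}$. Shifting the integral for $Q_k$ to $\operatorname{Im}\phi=\pm y$ gives $\|Q_k\|_1\le e^{D-|k|y}$. Define
\[
J(\phi)=\sum_{|k|\le D}e^{-k(t+\ii\phi)}.
\]
Since $P_z=\sum_kQ_ke^{-kt}$,
\begin{equation}\label{eq:trunc}
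\Big\|P_z-\int_{-\pi}^\pi P_{h(\phi)}J(\phi)\frac{d\phi}{2\pi}\Big\|_1
\le\sum_{|k|>D}e^{D-|k|(y-1)}\le2e^{-D(y-2)}=2\delta^2 .
\end{equation}
Summing the geometric series gives $|J(\phi)|=O(e^{Dt}/(t+|\phi|))$ on $[-\pi,\pi]$. Therefore $\int|J|=O(D^{1/4}\log D)$.

Give the pair $(\omega,\phi)$ the uniform distribution weighted by $WJ(\phi)$. Let $\sigma$ be the real part of the image of this complex measure under $(\omega,\phi)\mapsto h(\phi)$. It is supported on $\mathcal N$, and its total mass is zero because $\E W=0$. Its total variation is
\[
O(m^{-1/2}D^{1/4}\log D)=O(D^{-1/4}\log^{3/2}D),
\]
which is at most $1$ for large $D$. Combining \eqref{eq:torus}, \eqref{eq:trunc} and $\E|W|\le1$ finishes the proof.
\end{IEEEproof}

\subsection{The two priors}
Write $\sigma=\sigma_+-\sigma_-$. Both parts have the same mass $a\le1/2$. Let $\nu_0$ be the point mass at $h=0$, and let $\nu_1$ be uniform on the $m$ spikes. Define
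\[
\pi_0=\frac{\nu_0+\sigma_+}{1+a},\qquad \pi_1=\frac{\nu_1+\sigma_-}{1+a}.
\]
Draw the parameters of the $K$ blocks independently, either all from $\pi_0$ or all from $\pi_1$. Under the first prior, $F\in\cF$ always. Under the second, each block has a spike with probability at least $2/3$, so \eqref{eq:far} holds with probability $1-o(1)$.

By Lemma~\ref{lem:hide}, the two mixture laws of the counts in one block differ by at most $2\delta^2$ in $\ell^1$. The blocks are independent. The observations outside them are independent of the blocks and have the same law under both priors. The laws of the whole sample thus differ by at most $2K\delta^2\le2\delta$. The two worst-case errors of any test therefore sum to at least $1-o(1)$. \hfill$\Box$

\section{Proof of Theorem \ref{thm:elr}}\label{app:elr}
Working on the scale $F_0(x)$, we may take $F_0$ uniform on $[0,1]$. Put $\lambda=n\delta$, so that $C\le\lambda\le c/\rho^2$. Divide $[0,1]$ into $K=\lfloor1/(4\delta)\rfloor$ blocks of length $4\delta$ and a shorter remainder. We use two kinds of block $[v,v+4\delta]$:
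\begin{itemize}
\item an \emph{$\epsilon$-block} has masses $2\delta(1+\epsilon)$ at $v+\delta$ and $2\delta(1-\epsilon)$ at $v+3\delta$;
\item a \emph{quiet} block has four equal atoms at the midpoints of its quarters, with total mass equal to its length.
\end{itemize}
The remainder is always quiet. The CDF stays within $\delta$ of $F_0$ on a $0$-block, and within $\delta/2$ on a quiet block.

\emph{A null with a large statistic.} Use $0$-blocks throughout. Suppose an atom of mass $2\delta$ receives $N\ge2$ observations. Their feasible weights, with the first and last omitted, sum to at most $2\delta$. Also
\[
-\sum_i\log(nw_i)=\sum_i(nw_i-1-\log(nw_i))\ge\sum_i(1-\sqrt{nw_i})^2 .
\]
By the triangle inequality, this atom contributes at least $(\sqrt{N-2}-\sqrt{2\lambda})_+^2$. For large $\lambda$ and small $\delta$, the Berry--Esseen theorem shows that the contribution is at least $1/16$ with probability at least $1/4$. These events are negatively correlated across the $2K$ atoms, because multinomial counts are negatively associated \cite{JP}. For small $\delta$, Chebyshev's inequality gives $E_n\ge K/64\ge1/(512\delta)$ with probability at least $0.9$.

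\emph{An alternative with a small statistic.} Fix a small $\gamma>0$ and a large integer $M$. Make the first $\lceil\gamma/(4\delta)\rceil$ blocks $\epsilon$-blocks with $\epsilon=2\rho/\gamma$, and the others quiet. Since $\rho^2\le c/C$, we may assume $\epsilon\le1$. Each heavier atom has excess $2\delta\epsilon$, so $d(F,\cF)\ge\rho$ by Lemma~\ref{lem:dual}.

For every $G\in\cF$ we have $E_n\le n\KL(F_e\|G)$. To see this, divide $G(\{x\})$ equally among the observations at $x$. Add the mass of each gap to the next observation, and any final mass to the last. The resulting weights are feasible. Writing $N_x$ for the count at $x$, for finitely supported $G$ we also have
\[
n\KL(F_e\|G)=\sum_xq\big(N_x,nG(\{x\})\big),\qquad
q(N,\theta)=N\log\frac N\theta-N+\theta\le\frac{(N-\theta)^2}{\theta}.
\]

Choose $G$ as follows. Replace each $\epsilon$-block by a $0$-block. These atoms contribute $O((\gamma+\lambda\rho^2/\gamma)/\delta)$ in mean, provided $\delta\le\gamma$. Leave the remainder unchanged, at a mean cost of at most $4$.

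Split the other atoms, which have mass $\delta$, into consecutive groups of $M$, with the last group possibly smaller. Call a group \emph{regular} if all its counts are within $\lambda/(8M)$ of $\lambda$. In a regular group, redistribute the group's mass in proportion to the counts. Each atom changes by at most $\delta/(2M)$, so $G$ stays in the band. The group contributes $q(N,\E N)$, where $N$ is its total count, and the mean of this is at most $1$.

Leave the other groups unchanged. A group is irregular with probability at most $64M^3/\lambda$, and $\E(N_x-\lambda)^4\le4\lambda^2$. By Cauchy--Schwarz, the mean contribution of an atom on this event is at most $16\sqrt{M^3/\lambda}$. Altogether,
\[
\delta\,\E E_n=O\Big(\gamma+\frac{\lambda\rho^2}{\gamma}+\frac1M+\sqrt{\frac{M^3}{\lambda}}+\delta\Big),
\]
with an absolute constant. Choose $\gamma$ and $M$ first, and then $C$ and $c$, to make $\delta\,\E E_n\le1/5120$. Markov's inequality gives $E_n<1/(512\delta)$ with probability at least $0.9$.

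A threshold rule that rejects at the value $1/(512\delta)$ therefore has false alarm probability at least $0.9$. Any other threshold rule has miss probability at least $0.9$. \hfill$\Box$

\begin{thebibliography}{99}
\bibitem{LT} Y. Liu and A. Tewfik, ``Empirical likelihood ratio test with distribution function constraints,'' \emph{IEEE Trans. Signal Process.}, 2013; arXiv:1605.00157.
\bibitem{Hoe} W. Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{ZG} O. Zeitouni and M. Gutman, ``On universal hypotheses testing via large deviations,'' \emph{IEEE Trans. Inf. Theory}, 1991.
\bibitem{YC} P. Yang and B. Chen, ``Robust Kullback--Leibler divergence and universal hypothesis testing for continuous distributions,'' \emph{IEEE Trans. Inf. Theory}, 2019; arXiv:1711.04238.
\bibitem{UMV} J. Unnikrishnan, S. Meyn, and V. V. Veeravalli, ``On thresholds for robust goodness-of-fit tests,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2010.
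\bibitem{BIM} E. del Barrio, H. Inouzhe, and C. Matr\'an, ``On approximate validation of models: A Kolmogorov--Smirnov based approach,'' arXiv:1903.08687.
\bibitem{DKN} I. Diakonikolas, D. M. Kane, and V. Nikishkin, ``Testing identity of structured distributions,'' in \emph{Proc. SODA}, 2015.
\bibitem{VV} G. Valiant and P. Valiant, ``The power of linear estimators,'' in \emph{Proc. FOCS}, 2011.
\bibitem{JHW} J. Jiao, Y. Han, and T. Weissman, ``Minimax estimation of the $L_1$ distance,'' \emph{IEEE Trans. Inf. Theory}, 2018.
\bibitem{CJKL} C. L. Canonne, A. Jain, G. Kamath, and J. Li, ``The price of tolerance in distribution testing,'' in \emph{Proc. COLT}, 2022.
\bibitem{JN} A. Juditsky and A. Nemirovski, ``On nonparametric tests of positivity/monotonicity/convexity,'' \emph{Ann. Statist.}, 2002.
\bibitem{BCG} G. Blanchard, A. Carpentier, and M. Gutzeit, ``Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$,'' \emph{Electron. J. Statist.}, 2018.
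\bibitem{WY} Y. Wu and P. Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann. Statist.}, 2019.
\bibitem{CDRV} A. Carpentier, S. Delattre, E. Roquain, and N. Verzelen, ``Estimating minimum effect with outlier selection,'' \emph{Ann. Statist.}, 2021.
\bibitem{FH} R. Ferreira Pinto Jr. and N. Harms, ``Testing support size more efficiently than learning histograms,'' in \emph{Proc. STOC}, 2025.
\bibitem{LNS} O. Lepski, A. Nemirovski, and V. Spokoiny, ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probab. Theory Related Fields}, 1999.
\bibitem{BLM} D. Burns, N. Levenberg, and S. Ma'u, ``Pluripotential theory for convex bodies in $\mathbb R^N$,'' \emph{Math. Z.}, 2005.
\bibitem{DL} L. Devroye and G. Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{Hub} P. J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, 1965.
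\bibitem{Str} V. Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, 1965.
\bibitem{Vil} C. Villani, \emph{Topics in Optimal Transportation}. Amer. Math. Soc., 2003.
\bibitem{JP} K. Joag-Dev and F. Proschan, ``Negative association of random variables with applications,'' \emph{Ann. Statist.}, 1983.
\end{thebibliography}
\end{document}
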